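\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}\renewcommand{\P}{{\rm P}}\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{{\rm Poi}}\newcommand{\val}{{\rm val}}\newcommand{\disc}{{\rm disc}}
\allowdisplaybreaks

\begin{document}
\title{Certifying the Discrepancy of Latin Hypercube Samples:\\ Algorithms and Matching Sum-of-Squares Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Latin hypercube sample of $N=d^{\alpha+o(1)}$ points in dimension $d$, $\alpha>1$, typically has star discrepancy of order $\sqrt{d/N}$. We study which upper bounds can be verified for the sample at hand. Let $0\le\beta<1$, suppose that $s=2(\alpha-1)/(1-\beta)$ is not an integer, and put $t=2+\lfloor s\rfloor$. We identify a constant $\delta_t=\exp(-\Theta(t))$ for which the following holds with high probability as $d\to\infty$. Every fixed bound above $\delta_t$ is certified by an algorithm that runs in time $d^{O(d^\beta)}$ and never errs. No fixed bound below $\delta_t$ has a sum-of-squares proof of degree $O(d^\beta)$. Under an unproven hardness hypothesis for random constraint satisfaction problems, $\delta_t$ is the threshold for all algorithms with this running time. For polynomial time and $1<\alpha<3/2$ the constant is $1/e$.
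\end{abstract}

\section{Introduction}

Point sets for numerical integration and for computer experiments are commonly judged by their discrepancy. For a multi-set $P$ of $N$ points in $[0,1)^d$, the \emph{local discrepancy} in a box $B$ and the \emph{star discrepancy} are
\[
D_N(P,B):=\Big|\frac{|P\cap B|}{N}-\lambda^d(B)\Big|,\qquad D_N^*(P):=\sup_{y\in[0,1]^d}D_N(P,[0,y)),
\]
where $\lambda^d$ is Lebesgue measure and $[0,y)=\prod_j[0,y_j)$. By the Koksma--Hlawka inequality, an upper bound on $D_N^*(P)$ is an error guarantee for all integrands of bounded variation at once.

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW} proved that there are point sets with
\begin{equation}\label{hnww}
D_N^*(P)\le C\sqrt{d/N}.
\end{equation}
Thus $O(d\eps^{-2})$ points suffice for discrepancy $\eps$. Neither exponent can be lowered, by results of Hinrichs \cite{Hin} and Dick \cite{Dic}. The proof of \eqref{hnww} is probabilistic, and Heinrich \cite{Hei} asked for constructions. Independent uniform (Monte Carlo) points have discrepancy of exactly this order \cite{Doe}. So do Latin hypercube samples: the upper bound is due to Gnewuch and Hebbinghaus \cite{GH}, the lower bound to Doerr, Doerr and Gnewuch \cite{DDG}.

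Our starting point is a difference between these last two results. The proof in \cite{DDG} is a fast algorithm. It inspects one coordinate after the other and returns a box that witnesses the lower bound for the given sample. The upper bound is a union bound over exponentially many boxes and yields no witness. Yet it is the upper bound that is needed if one wants to draw a sample, test it, and then use it with a guarantee. This raises two questions.
\begin{itemize}
\item[(a)] Can \eqref{hnww} be verified efficiently for a typical Latin hypercube sample?
\item[(b)] If not, what is the best bound that can be verified in a given time?
\end{itemize}
The general algorithms for computing the star discrepancy, exactly \cite{DEM} or to prescribed accuracy \cite{Thi}, take time exponential in $d$; see the survey \cite{DGW}. Exact computation is NP-hard \cite{GSW} and W[1]-hard \cite{GKWW}. These hardness results concern specially built point sets, and we know of no earlier answer to (a) or (b). (Venkat \cite{Ven} studies a different certification problem, lower bounds for the combinatorial discrepancy of random matrices.)

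For $N$ polynomial in $d$ we give a certification algorithm, and we show that sum-of-squares proofs of the corresponding degree do no better, apart from boundary values of the parameters. Under a hardness hypothesis no algorithm does. In this sense the answer to (a) is negative. The answer to (b) is a step function of the exponents of sample size and running time, and it does not tend to zero as $d\to\infty$.

Such steps are known for random constraint satisfaction problems from the work of Allen, O'Donnell and Witmer \cite{AOW}, Raghavendra, Rao and Schramm \cite{RRS}, and Kothari, Mori, O'Donnell and Witmer \cite{KMOW}. Our lower bound is a reduction to \cite{KMOW}. Our algorithm follows the plan of \cite{AOW}, which is to certify that low moments are nearly correct. It uses the Kikuchi matrices of \cite{WEM}, pruning in the spirit of \cite{GKM}, and the Cauchy--Schwarz step of \cite{CGL} for odd orders.

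For boxes this plan meets an obstacle: the moments need not be nearly correct. A typical point has about $\sqrt d$ coordinates above $1-d^{-1/2}$. The box that excludes it in all these coordinates has constant volume, and this one point contributes about $d^{t/2}/N$ to the $t$th moment of the number of violated box conditions. We overcome this by reweighting the sample in a way that depends on the box and preserves the product structure.

\section{Certifiable Discrepancy Bounds for Latin Hypercube Sampling}

We write $[N]=\{1,\dots,N\}$. The following sampling scheme goes back to \cite{MBC}.

\begin{definition}
A \emph{Latin hypercube sample} $X=(X_i)_{i\in[N]}$ has the coordinates $X_{i,j}=(\pi_j(i)-u_{i,j})/N$, $j\in[d]$, where the $\pi_j$ are uniform permutations of $[N]$, the $u_{i,j}$ are uniform in $(0,1)$, and all of these are independent.
\end{definition}

\begin{theorem}[\cite{GH,DDG}]
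There are constants $C>c>0$ such that for $d\ge2$ and $N\ge1600d$ we have $c\sqrt{d/N}\le D_N^*(X)\le C\sqrt{d/N}$ with probability $1-\exp(-\Omega(d))$.
\end{theorem}

From now on $\alpha>1$, $\beta\in[0,1)$, $\eps>0$ and an integer $t\ge2$ are fixed, and $X$ is a Latin hypercube sample of size $N=d^{\alpha+o(1)}$. \emph{With high probability} (w.h.p.) means with probability tending to one as $d\to\infty$.

An \emph{$\eps$-certifier} is a randomized algorithm that, whatever its random choices, accepts only point sets $P$ with $D_N^*(P)\le\eps$. We use the real number model with standard functions and uniform random numbers. Our thresholds are the following constants.

\begin{definition}
Let $\delta_t$ be the supremum of $|\P(Z=0)-e^{-a}|$ over all $a>0$ and all $\N_0$-valued random variables $Z$ whose first $t$ moments equal those of the Poisson law $\Poi(a)$.
\end{definition}

Moment problems of this kind are familiar from the study of limited independence \cite{EGLNV,BGP}. Lemma~\ref{delta} below records that $\delta_2=1/e$ and $\delta_t=\exp(-\Theta(t))$.

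\begin{theorem}\label{upper}
If $\alpha>1+(1-\beta)(t-2)/2$ and $\eps>\delta_t$, then there is an $\eps$-certifier that runs in time $d^{O(d^\beta)}$ and accepts $X$ w.h.p.
\end{theorem}

For the converse we describe the discrepancy by a quadratic program. Consider the system
\begin{equation}\label{program}
\begin{gathered}
0\le y_j\le1,\qquad z_{i,j}^2=z_{i,j},\qquad(2z_{i,j}-1)(y_j-P_{i,j})\ge0,\\
e_{i,j}=e_{i,j-1}z_{i,j},\qquad\omega_j=\omega_{j-1}y_j\qquad(i\in[N],\ j\in[d]),
\end{gathered}
\end{equation}
with $e_{i,0}=\omega_0=1$, and put $\disc:=\frac1N\sum_ie_{i,d}-\omega_d$. The maximum of $|\disc|$ subject to \eqref{program} is $D_N^*(P)$.

A \emph{sum-of-squares proof} of $D_N^*(P)\le\eps$ writes each of $\eps\pm\disc$ as $s_0+\sum_gs_gg+\sum_hr_hh$. Here $g\ge0$ and $h=0$ run through \eqref{program}, $s_0$ and the $s_g$ are sums of squares of polynomials, and the $r_h$ are polynomials. The \emph{degree} of the proof is the largest degree of a summand. Proofs of degree $O(d^\beta)$ correspond to semidefinite programs of size $d^{O(d^\beta)}$.

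\begin{theorem}\label{lower}
If $\alpha<1+(1-\beta)(t-1)/2$ and $\eps<\delta_t$, then there is $\gamma>0$ such that w.h.p. the inequality $D_N^*(X)\le\eps$ has no sum-of-squares proof of degree at most $d^{\beta+\gamma}$.
\end{theorem}

If $s=2(\alpha-1)/(1-\beta)$ is not an integer, both theorems apply with $t=2+\lfloor s\rfloor$. For polynomial time this is $t=\lfloor2\alpha\rfloor$. Moreover, for any $\alpha$ and $\beta$, Theorem~\ref{lower} applies with some $t$. Hence a sum-of-squares proof of \eqref{hnww}, or of any bound tending to zero, needs degree $d^{1-o(1)}$.

To treat arbitrary algorithms, fix a set $F\subseteq\Z_q^K$. A \emph{literal} is a pair $(v,c)\in[n]\times\Z_q$. A \emph{constraint} is a tuple of $K$ literals $(v_h,c_h)$ with distinct $v_h$, and $x\in\Z_q^n$ \emph{satisfies} it if $(x_{v_h}-c_h)_{h\in[K]}\in F$. A \emph{random instance} consists of independent uniform constraints. Let $\val(x)$ be the fraction of them that $x$ satisfies. A law $\mu$ on $\Z_q^K$ is \emph{$t$-wise uniform} if all its marginals on $t$ coordinates are uniform.

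\begin{hypothesis}\label{hyp}
Let $2\le t<K$, let $\mu$ be $t$-wise uniform, $\theta>0$ and $1<\alpha<1+(1-\beta)(t-1)/2$. No algorithm that runs in time $n^{O(n^\beta)}$ and never errs certifies $\max_x\val(x)\le\mu(F)-\theta$ for a random instance with $n^{\alpha+o(1)}$ constraints with probability at least $1/3$ for all large $n$.
\end{hypothesis}

This unproven hypothesis says that the lower bound of \cite{KMOW} (Theorem~\ref{kmow} below) extends to all algorithms. For linearly many constraints, assumptions of this type were proposed in \cite{Fei,BKS}. The second part of the next theorem does not use it.

\begin{theorem}\label{reduction}
{\rm(i)} Assume Hypothesis~\ref{hyp} and the conditions of Theorem~\ref{lower}. Then no $\eps$-certifier with running time $d^{O(d^\beta)}$ accepts $X$ with probability at least $1/2$ for all large $d$.

{\rm(ii)} Let $k\ge3$, $\theta\in(0,1]$ and $\eps\le\theta2^{-k}/(3\sqrt k)$. Suppose an $\eps$-certifier accepts $X$ with probability $p$ in dimension $d=2n$. With one call to it and polynomial extra time one obtains a test for systems of $N$ equations $x_{v_1}+\dots+x_{v_k}=b$ over $\Z_2$ in $n$ variables (the $v_h$ distinct). The test accepts a uniformly random system with probability at least $p-o(1)$. It accepts any system in which some assignment satisfies at least a fraction $(1+\theta)/2$ of the equations with probability $o(1)$.
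\end{theorem}

So under Hypothesis~\ref{hyp}, certifying a small fixed $\eps$ in polynomial time takes a sample of size $d^{\Theta(\log(1/\eps))}$, although $O(d\eps^{-2})$ points have this discrepancy. Part (ii) gives a negative answer to (a) already under hardness assumptions for random parity equations, such as the one in \cite{Dan}.

Theorems~\ref{upper}, \ref{lower} and~\ref{reduction} also hold for Monte Carlo points, with the same proofs. They leave open the exact threshold for integer $s$, and they do not restrict certificates for specially constructed point sets. We do not claim that our algorithm is practical, or that it produces sum-of-squares proofs.

\section{Proof of Theorem~\ref{upper}}

We begin with the tools. The first two concern $\delta_t$. The upper bound in the next lemma is the inclusion--exclusion argument of \cite{EGLNV}.

\begin{lemma}\label{delta}
We have $\delta_2=1/e$ and $2^{-t-1}/(3\sqrt{t+1})\le\delta_t\le2e^{-t/6}$.
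\end{lemma}

\begin{proof}
Two moments give $\max\{0,1-a\}\le\P(Z=0)\le1/(1+a)$. We have $e^{-a}-\max\{0,1-a\}\le1/e$. Also $(1-(1+a)e^{-a})/(1+a)\le1/3$; the numerator is increasing, so this is immediate on each of $[0,1]$, $[1,2]$ and $[2,\infty)$. Thus $\delta_2\le1/e$. The law with masses $\frac1M$, $1-\frac1{M-1}$, $\frac1{M(M-1)}$ at $0,1,M$ shares two moments with $\Poi(1)$. Letting $M\to\infty$ gives equality.

For $k=t+1$, add $(-1)^z\binom kze^{-k}(k/2)^k/k!$ to the mass of $\Poi(k/2)$ at each $z\le k$. The modulus of this term is the product of the masses at $z$ and $k-z$. So we obtain a law with the same first $t$ moments, and $k!\le e\sqrt k(k/e)^k$ gives the lower bound.

If $a\le t/6$, the Bonferroni inequalities give $|\P(Z=0)-e^{-a}|\le a^t/t!\le2^{-t}$. If $a>t/6$, binomial thinning turns $Z$ into a smaller variable with the first $t$ moments of $\Poi(t/6)$. Hence $\P(Z=0)$ and $e^{-a}$ are both at most $e^{-t/6}+2^{-t}$.
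\end{proof}

\begin{lemma}\label{stable}
{\rm(i)} For $A>0$ and $\eta\in(0,1)$ there is $\theta>0$ with the following property. If $0\le a\le A$ and the first $t$ moments of an $\N_0$-valued $Z$ are within $\theta$ of those of $\Poi(a)$, then $|\P(Z=0)-e^{-a}|\le\delta_t+\eta$.

{\rm(ii)} For $0<\eps'<\delta_t$ there is $a>0$ such that for all large $q$ and $K=\lceil aq\rceil$, some $t$-wise uniform law $\mu$ on $\Z_q^K$ satisfies $|\mu(\text{no entry is zero})-e^{-K/q}|>\eps'$.
\end{lemma}

\begin{proof}
Vandermonde matrices are invertible. So errors of size $\theta$ in the moments of orders $0,\dots,t$ can be removed by changing the masses at $0,\dots,t$ by $O(\theta)$.

(i) For $a,\theta\le\eta/2$ use Markov's inequality. For $a>\eta/2$, mix the law of $Z$ with $\Poi(a)$, giving the latter the weight $\eta/2$. The masses at $0,\dots,t$ are now bounded below uniformly in $a$, so for small $\theta$ the moments can be corrected. In total the mass at $0$ changes by at most $\eta/2+O(\theta)$.

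(ii) Take $a$ and a law witnessing $\delta_t>\eps'$. After mixing in a little of $\Poi(a)$, it has positive mass at $0,\dots,t$. Restrict it to $\{0,\dots,K\}$. As $q\to\infty$, a correction of size $o(1)$ turns the restriction into a law with the first $t$ moments of the binomial law $B(K,1/q)$. Draw the number of zeros from this law, place them uniformly, and fill the other positions with independent uniform nonzero symbols. Any $k\le t$ given positions are all zero with probability $q^{-k}$, which implies $t$-wise uniformity.
\end{proof}

Below, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $|S|=(S^2)^{1/2}$ for symmetric $S$. We need the matrix Bernstein inequality and the matrix Laplace transform bound; see \cite{Tro}.

\begin{theorem}\label{matrix}
Let $Z_i$ be finitely many independent random matrices of one format, with at most $n$ rows and columns, and let $u>0$.

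{\rm(i)} If $\E Z_i=0$, $\|Z_i\|\le b$ and $\|\sum\E Z_iZ_i^T\|,\|\sum\E Z_i^TZ_i\|\le\sigma^2$, then $\|\sum Z_i\|\le C(\sigma\sqrt u+bu)$ with probability at least $1-2ne^{-u}$, where $C$ is an absolute constant.

{\rm(ii)} If $Z_i\succeq0$ and $\E e^{Z_i}\preceq c_iI$, then $\P(\|\sum Z_i\|>u)\le ne^{-u}\prod c_i$.
\end{theorem}

For $0\preceq Z_i\preceq bI$, part (i) gives $\|\sum Z_i\|=O(\|\sum\E Z_i\|+bu)$ with the same probability.

It is essential that the next estimate does not depend on the size of the matrices. The treatment of partitions in its proof is familiar from noncommutative Khintchine inequalities, cf.\ \cite{Buc}.

\begin{lemma}\label{expmoment}
Let $H_0,\dots,H_n$ be symmetric matrices, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered with $|\xi_i|\le b$. Suppose that $\|H_0\|$, $b\max_{i\ge1}\|H_i\|$ and $(\E\xi_1^2\,\|\sum_{i\ge1}H_i^2\|)^{1/2}$ are at most $R$. Then $S=H_0+\sum\xi_iH_i$ satisfies $\E e^{|S|/(8R)}\preceq3I$.
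\end{lemma}

\begin{proof}
For complex $|z|\le1/(2b)$ we have $|\log\E e^{z\xi_1}|\le2|z|^2\E\xi_1^2$. By Cauchy's estimate, the cumulants satisfy $|\kappa_r|\le2\,r!\,(2b)^{r-2}\E\xi_1^2$ for $r\ge2$. The moment--cumulant formula gives
\[
\E S^p=\sum_\pi\Big(\prod_{B\in\pi,\,|B|\ge2}\kappa_{|B|}\Big)\sum_{i_1,\dots,i_p}H_{i_1}\cdots H_{i_p}.
\]
Here $\pi$ runs over the partitions of $[p]$. The indices are $0$ on singletons, and on each other block they take a common value in $[n]$.

Give each block of size at least two its own tensor factor $\R^{n+1}$, with matrix units $e_{ii'}$. Place $\sum_{i\ge1}H_i\otimes e_{0i}$ at the first position of the block, $\sum_{i\ge1}H_i\otimes e_{i0}$ at the last, and $\sum_{i\ge1}H_i\otimes e_{ii}$ at the others. Place $H_0$ at singletons. The product of these $p$ operators is the inner sum, tensored with copies of $e_{00}$. Operators of the first two kinds have norm $\|\sum_{i\ge1}H_i^2\|^{1/2}$, and those of the third kind have norm $\max_{i\ge1}\|H_i\|$. Hence
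\[
\|\E S^p\|\le(2R)^p\sum_\pi\prod_{B\in\pi}|B|!\le p!\,(4R)^p.
\]
Now use $e^{|S|/(8R)}\preceq2\cosh(S/(8R))$ and sum the series.
\end{proof}

For the rest of this section we assume the conditions of Theorem~\ref{upper} and put
\[
\ell:=\lceil d^\beta\rceil,\qquad N_0:=\ell(d/\ell)^{t/2}\ge d.
\]
Then $N\ge d^{3c}N_0$ for some fixed $c>0$ and all large $d$. We write $f\lesssim g$ for $f\le d^{o(1)}g$. A quantity is \emph{negligible} if it decays faster than every power of $d$.

The core of the algorithm solves the following problem. Fix $A\ge1$, $c_0>0$ and $k\in[t]$, and put $m=\lfloor k/2\rfloor$. Let $V_1,\dots,V_k$ be disjoint sets of size at most $d$, and let $w_h\in[c_0/d,1/(2\ell)]$. Put $p_h=\ell w_h$ if $\beta>0$, and $p_h=0$ if $\beta=0$. We are given bits $b_{i,v}$, where $v\in\bigcup V_h$ and $i$ runs through a set of size at most $N$. They are \emph{sparse} if $\sum_{v\in V_h}b_{i,v}\le dw_h\log^2d$ for all $i$ and $h$. For $U\subseteq V_h$ let
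\begin{equation}\label{fdef}
f_i(U):=\sum_{v\in U}(b_{i,v}-w_h)\prod_{v'\in U\setminus\{v\}}(1-p_hb_{i,v'}),
\end{equation}
where the product is omitted if $h=2m+1$.

\begin{lemma}\label{core}
In time $d^{O(\ell)}$ one can compute a number $\Xi$ with the following properties.

{\rm(i)} If the bits are sparse, then $|\sum_i\prod_{h=1}^kf_i(U_h)|\le\Xi$ for all $U_h\subseteq V_h$ with $w_h|U_h|\le A$.

{\rm(ii)} If the bits are independent with $\E b_{i,v}=w_h$ for $v\in V_h$, then $\Xi\lesssim\sqrt{NN_0}$ except with probability $d^{O(\ell)}e^{-\ell\log^2d}$.
\end{lemma}

\begin{proof}
All matrices will have size $d^{O(\ell)}$. We apply Theorem~\ref{matrix} a bounded number of times, always with $u=\ell\log^2d$.

\emph{Matrices for one factor.} Fix $i$ and $h\le2m$, and drop these indices. We construct a matrix $\Gamma$, depending only on $(b_v)_{v\in V}$, such that for sparse bits
\begin{equation}\label{rep}
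f(U)=x^T\Gamma x'+\text{a negligible error}.
\end{equation}
The vectors $x,x'$ depend only on $U$ and have length $O(1)$. Moreover, for independent bits,
\begin{equation}\label{gamma}
\|\Gamma\|\lesssim\sqrt{d/\ell},\qquad\|\E\Gamma\Gamma^T\|=O(1),\qquad\|\E\Gamma\|\text{ is negligible}.
\end{equation}
For $\beta=0$ take the column $\Gamma=((b_v-w)/\sqrt w)_{v\in V}$, with $x=\sqrt w\,1_U$ and $x'=1$.

For $\beta>0$, index the columns by the sets $J\subseteq V$ with $|J|\le6A\ell$, and the rows by the sets of size at most $6A\ell+1$. The only nonzero entries are
\[
\Gamma[J\cup\{v\},J]=\frac{b_v-w}{\sqrt p}\,1[b_{v'}=0\text{ for all }v'\in J],\qquad v\notin J.
\]
Put $x_J=(p^{|J|}(1-p)^{|U\setminus J|})^{1/2}$ for $J\subseteq U$ and $x_J=0$ otherwise, and let $x'_J=x_J/\sqrt{1-p}$. Then $x^T\Gamma x'$ equals
\[
\sum_{v\in U}(b_v-w)\,\P(b\text{ vanishes on }J_v,\ |J_v|\le6A\ell),
\]
where $J_v$ contains each element of $U\setminus\{v\}$ independently with probability $p$. Since $\E|J_v|\le A\ell$, the size condition fails with probability at most $2^{-6A\ell}$. This proves \eqref{rep}.

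Clearly $\E\Gamma=0$. Omitting the indicator restores some columns, so it increases $\Gamma\Gamma^T$. After this omission $\E\Gamma\Gamma^T$ is diagonal, with entries at most $(6A\ell+1)/\ell$.

To bound $\|\Gamma\|$, split $b_v-w$ into its two terms. The first gives a matrix with at most one nonzero entry per row and at most $\sum_vb_v$ per column. Its squared norm is at most $\sum_vb_v/p\lesssim d/\ell$ for sparse bits. The second has $O(\ell)$ nonzero entries per row and at most $d$ per column, each of modulus $\sqrt{w/\ell}$. Its squared norm is $O(dw)=O(d/\ell)$.

Finally, for both $\beta=0$ and $\beta>0$, reset $\Gamma$ to zero if $\sum_vb_v>dw\log^2d$. This event has negligible probability and $\|\Gamma\|\le d^{O(1)}$ always, so \eqref{gamma} follows.

\emph{Even $k$.} Put $\Delta=(d/\ell)^m$ and
\[
T_i=\Gamma_{i,1}\otimes\dots\otimes\Gamma_{i,m}\otimes\Gamma_{i,m+1}^T\otimes\dots\otimes\Gamma_{i,2m}^T,
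\]
with $T_i=1$ if $m=0$. By \eqref{gamma} and independence, $\|T_i\|$, $\|\E T_iT_i^T\|$ and $\|\E T_i^TT_i\|$ are $\lesssim\Delta$. If $k=2m$, then by \eqref{rep} a constant multiple of $1+\|\sum T_i\|$ serves as $\Xi$. Since $\E T_i$ is negligible and $\ell\Delta\le N_0$, Theorem~\ref{matrix} gives $\Xi\lesssim\sqrt{\ell N\Delta}+\ell\Delta\lesssim\sqrt{NN_0}$.

\emph{Odd $k$.} Now $\ell\Delta\le\sqrt{d\ell}\,\Delta\le N_0$. Put
\[
H_i=\begin{pmatrix}0&T_i\\T_i^T&0\end{pmatrix},\qquad\Sigma=\sum_i\bigotimes_{h\le2m}\Gamma_{i,h}\Gamma_{i,h}^T.
\]
The remark after Theorem~\ref{matrix} gives
\begin{equation}\label{cond}
\Big\|\sum H_i^2\Big\|\lesssim N\Delta+\ell\Delta^2\lesssim N\Delta,\qquad\|\Sigma\|\lesssim N+\ell\Delta^2.
\end{equation}
We condition on the bits outside $V_k$ and assume \eqref{cond}. With $w=w_k$ and $v\in V_k$, put
\[
\xi_{i,v}=\frac{b_{i,v}-w}{\sqrt w},\qquad M_v=\sum_i\xi_{i,v}H_i,\qquad Q_v=\sum_i\xi_{i,v}^2\,H_i\otimes H_i.
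\]
The pairs $(M_v,Q_v)$ are independent. We have $\xi_{i,v}^2\le1/w$, $\E\xi_{i,v}^2\le1$ and $\E\xi_{i,v}^4\le1/w$. Also $\|\sum H_i^2\otimes H_i^2\|\lesssim N\Delta^3$. Since $\pm2H\otimes H\preceq H^2\otimes I+I\otimes H^2$, we get $\|\E Q_v\|\lesssim N\Delta$. Apply Lemma~\ref{expmoment} to $M_v$, and to $Q_v$ with $H_0=\E Q_v$. This yields a number $R\ge1$, computable from the $H_i$, with
\begin{equation}\label{R}
R\lesssim\sqrt{N\Delta}+\Delta/\sqrt w,\qquad\E e^{|M_v|/R}\preceq3I,\qquad\E e^{|Q_v|/R^2}\preceq3I.
\end{equation}

Obtain $M_v'$ from $M_v$ by clipping its eigenvalues at $\pm R\log^2d$, and $Q_v'$ from $Q_v$ by clipping at $\pm R^2\log^2d$. Put $M_v''=M_v-M_v'$ and $Q_v''=Q_v-Q_v'$. We have
\[
e^{|M_v''|/(2R)}\preceq I+e^{-(\log^2d)/2}e^{|M_v|/R},
\]
and likewise for $Q_v''$. So Theorem~\ref{matrix}(ii) applies with $c_v=1+1/d$ and gives
\begin{equation}\label{tails}
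\Big\|\sum_v|M_v''|\Big\|\lesssim\ell R,\qquad\Big\|\sum_v|Q_v''|\Big\|\lesssim\ell R^2.
\end{equation}

Next compare $W_v=M_v'\otimes M_v'-Q_v'$ with
\[
W_v^0=M_v\otimes M_v-Q_v=\sum_{i\ne i'}\xi_{i,v}\xi_{i',v}H_i\otimes H_{i'}.
\]
We have $\E W_v^0=0$ and $\E(W_v^0)^2\preceq2(\sum H_i^2)^{\otimes2}$. Let $\Pi_v$ be the projection onto the eigenvectors of $M_v$ whose eigenvalues were clipped. Diagonalizing $M_v$ and using $(S+S')^2\preceq2S^2+2S'^2$ gives
\[
(W_v^0-W_v)^2\preceq2M_v^4\Pi_v\otimes I+2I\otimes M_v^4\Pi_v+2(Q_v'')^2.
\]
By \eqref{R} the right side has negligible expectation. Hence $\E W_v$ is negligible and $\|\E W_v^2\|\lesssim(N\Delta)^2$. As $\|W_v\|\lesssim R^2$, Theorem~\ref{matrix}(i) yields
\begin{equation}\label{W}
\Big\|\sum_vW_v\Big\|\lesssim\sqrt{d\ell}\,N\Delta+\ell R^2.
\end{equation}

The last step is deterministic. Let the bits be sparse. By \eqref{rep}, the sum in (i) equals $\sqrt w\sum_{v\in U_k}z^TM_vz$ up to a negligible error. Here $z$ has length $O(1)$ and satisfies $z^TH_iz=\prod_{h\le2m}x_h^T\Gamma_{i,h}x_h'$. Sparsity gives $\sum_v\xi_{i,v}^2\le2d\log^2d$, and therefore
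\[
\sum_v(z\otimes z)^TQ_v(z\otimes z)=\sum_{i,v}\xi_{i,v}^2(z^TH_iz)^2=O(\|\Sigma\|\,d\log^2d).
\]
Split $M_v=M_v'+M_v''$. Apply the Cauchy--Schwarz inequality to the first part, using $w|U_k|\le A$ and $M_v'\otimes M_v'=W_v+Q_v-Q_v''$. This shows that (i) holds with $\Xi$ a constant multiple of
\[
1+\sqrt w\,\Big\|\sum_v|M_v''|\Big\|+\Big(\Big\|\sum_vW_v\Big\|+\Big\|\sum_v|Q_v''|\Big\|+\|\Sigma\|\,d\log^2d\Big)^{1/2}.
\]
By \eqref{cond}--\eqref{W} and $c_0/d\le w\le1/\ell$,
\[
\Xi\lesssim\sqrt{\ell N\Delta}+\ell\Delta+\big(\sqrt{d\ell}\,N\Delta+d\ell\Delta^2+dN\big)^{1/2}\lesssim\sqrt{NN_0}.
\]
Clipping, $|\cdot|$ and $\|\cdot\|$ are Lipschitz in the Frobenius norm. So standard linear algebra computes $\Xi$ from above, with error at most $1$, in time $d^{O(\ell)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Choose $\eta\in(0,1)$ with $\delta_t+4\eta\le\eps$, and put
\[
A=1+\log(1/\eta),\qquad\rho=\frac\eta{7A},\qquad\kappa=\frac{\eta e^{-A}}{4A}.
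\]
We may assume that $d$ is large, since the algorithm can reject otherwise.

Let $g_r=(\rho/d)(1+\rho)^r$ for $0\le r\le L$, where $L=O(\log d)$ is minimal with $g_{L-1}>A$. A \emph{cut} $v=(j,r)$ has coordinate $j$, level $r$ and width $w_v=1-e^{-g_r}$. It \emph{hits} $y\in[0,1)^d$ if $y_j\ge1-w_v$, and $b_v(y)$ is the indicator of this. The cut, and its level, are \emph{light} if $w_v\le\kappa/\ell$, and \emph{heavy} otherwise. For a set $U$ of cuts let $B_U$ be the box of points hit by none of them. We call $B_U$ a \emph{grid box} if the cuts in $U$ have distinct coordinates and $\lambda^d(B_U)\ge e^{-A}$. In that case $\sum_{v\in U}w_v\le A$.

Fix a family of $d^{O(1)}$ colorings $\chi:[d]\to[2^t]$ such that a random member has $t$-wise independent uniform values. Polynomials of degree less than $t$ over a field of characteristic two provide such a family.

\emph{The algorithm.} Let $P$ be the input. For each coordinate, draw $N$ independent uniform numbers and assign them to the points in the order given by that coordinate of $P$, breaking ties arbitrarily. Call the new point set $Y$. Put $S_j^P(a)=\{i\mid P_{i,j}\ge e^{-a}\}$, and define $S_j^Y(a)$ likewise. Accept if the following four tests succeed.
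\begin{itemize}
\item[(T1)] $|S_j^Y(g_{r-1})|\le|S_j^P(g_r)|\le|S_j^Y(g_{r+1})|$ for all $j$ and $0<r<L$.
\item[(T2)] Each cut $v$ hits at most $2Nw_v$ points of $Y$. For each width $w$, each point of $Y$ is hit by at most $dw\log^2d$ cuts of that width.
\item[(T3)] $D_N(Y,B_U)\le1/\log d$ for all grid boxes with $|U|\le A\ell/\kappa$.
\item[(T4)] Take any $k\le t$, light levels $r_1,\dots,r_k$, coloring $\chi$ from the family, and set $G$ of at most $(6+1/\kappa)A\ell$ cuts. Let $V_h$ consist of the cuts of level $r_h$ whose coordinate has color $h$ and does not occur in $G$. Then Lemma~\ref{core}, applied to the bits $b_v(Y_i)$ with $Y_i\in B_G$, returns $\Xi\le Nd^{-c}$.
\end{itemize}
The running time is $d^{O(\ell)}$.

\emph{A Latin hypercube sample is accepted w.h.p.} Its coordinates induce independent uniform orders, so $Y$ is a Monte Carlo sample. Consecutive widths have ratio at least $1+\rho e^{-4A}$, and $Nw_v\ge d^{\alpha-1-o(1)}$. Each cut $v$ hits $Nw_v+O(1)$ points of $X$. Thus (T1)--(T3) follow from Chernoff bounds and a union bound. In (T4), condition on the coordinates that occur in $G$. The bits are then independent, and Lemma~\ref{core}(ii) allows a union bound over the $d^{O(\ell)}$ cases.

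From now on $P$ is arbitrary and all tests have succeeded. Let $B_U$ be a grid box, with heavy cuts $U^\sharp$ and light cuts $U^\flat$. Note that $|U^\sharp|\le A\ell/\kappa$. For $v\in U^\flat$ put $p_v=\ell w_v\le\kappa$ if $\beta>0$, and $p_v=0$ if $\beta=0$.

\emph{Weighted correlations are small.} For distinct $v_1,\dots,v_k\in U^\flat$ let
\[
\Phi(v_1,\dots,v_k)=\frac1N\sum_{i:\,Y_i\in B_{U^\sharp}}\ \prod_{h=1}^k(b_{v_h}(Y_i)-w_{v_h})\prod_{v\in U^\flat\setminus\{v_1,\dots,v_k\}}(1-p_vb_v(Y_i)).
\]
We claim that for all $k\le t$ and $r_1,\dots,r_k$,
\begin{equation}\label{corr}
\sum\Phi(v_1,\dots,v_k)=O(d^{-c}),
\end{equation}
where the sum runs over the tuples in which each $v_h$ has level $r_h$.

Let $U_h$ be the set of cuts in $U^\flat$ of level $r_h$ and color $h$, and let $U_0$ be the rest of $U^\flat$. The sum in \eqref{corr} is $2^{tk}$ times the average over $\chi$ of the sums over $U_1\times\dots\times U_k$. In such a sum, the contribution of one point is $\prod_{v\in U_0}(1-p_vb_v)$ times $k$ factors of the form \eqref{fdef}, each with its product present.

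Let $J$ contain each $v\in U^\flat$ independently with probability $p_v$. Then $\prod_{v\in U_0}(1-p_vb_v)=\E\,1_{B_{J\cap U_0}}$. If $k$ is odd, we also write the $k$th factor as
\[
\frac1{1-p}\,\E\Big[1_{B_{J\cap U_k}}\sum_{v\in U_k\setminus J}(b_v-w_v)\Big],
\]
where $p$ is the common value of $p_v$ on $U_k$. For fixed $J$ with $|J|\le6A\ell$ we are left with a sum covered by (T2) and (T4). Its set $G$ consists of $U^\sharp$, $J\cap U_0$ and, for odd $k$, $J\cap U_k$. Larger sets $J$ have negligible probability, and all terms are bounded by $d^{O(1)}$. This proves \eqref{corr}.

\emph{Grid boxes have discrepancy at most $\delta_t+2\eta$.} Put
\[
\psi_i=1_{B_{U^\sharp}}(Y_i)\prod_{v\in U^\flat}(1-p_vb_v(Y_i)),\qquad\Psi=\frac1N\sum_i\psi_i.
\]
By (T2) and (T3), $|\Psi-\lambda^d(B_{U^\sharp})|\le2\kappa A+o(1)$. In particular $\Psi\ge e^{-A}/3$. Choose a random index $i$ with probability $\psi_i/(N\Psi)$, and write $b_v=b_v(Y_i)$.

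The number $w_v'=w_v(1-p_v)/(1-p_vw_v)$ lies in $[(1-\kappa)w_v,w_v]$. Checking $b_v=0$ and $b_v=1$ shows that
\[
(1-p_vb_v)(b_v-w_v')=\frac{w_v'}{w_v}(b_v-w_v).
\]
Consequently
\begin{equation}\label{tilt}
\E\prod_{h=1}^k(b_{v_h}-w_{v_h}')=\frac{\Phi(v_1,\dots,v_k)}\Psi\prod_{h=1}^k\frac{w_{v_h}'}{w_{v_h}}.
\end{equation}

Put $a_v=-\log(1-w_v')$ and $a=\sum_{v\in U^\flat}a_v\le A$. Let $Z=\sum_{v\in U^\flat}b_vZ_v$, where $Z_v$ has the law $\Poi(a_v)$ conditioned on being positive, and the $Z_v$ are independent of each other and of $i$. Since $\E(1+u)^{Z_v}=1+(e^{a_vu}-1)/w_v'$, we have
\[
\E(1+u)^Z=e^{au}\,\E\prod_{v\in U^\flat}\Big(1+(b_v-w_v')\frac{1-e^{-a_vu}}{w_v'}\Big).
\]
The power series $(1-e^{-a_vu})/w_v'$ has no constant term. Its coefficients are $O(1)$ and depend only on the level of $v$. So by \eqref{corr} and \eqref{tilt}, the coefficients of $u,\dots,u^t$ in $\E(1+u)^Z$ differ from those in $e^{au}$ by $O(L^td^{-c})=o(1)$, uniformly in $U$. These coefficients are the binomial moments of $Z$, so Lemma~\ref{stable}(i) gives $|\P(Z=0)-e^{-a}|\le\delta_t+\eta$.

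Points in $B_U$ have $\psi_i=1$, whence $|Y\cap B_U|/N=\Psi\,\P(Z=0)$. Also $|e^{-a}-\lambda^d(B_{U^\flat})|\le\kappa A$ and $\lambda^d(B_U)=\lambda^d(B_{U^\sharp})\lambda^d(B_{U^\flat})$. Altogether
\[
D_N(Y,B_U)\le\delta_t+\eta+3\kappa A+o(1)\le\delta_t+2\eta.
\]

\emph{Arbitrary boxes.} Let $B=\prod_j[0,e^{-a_j})$ have volume at least $\eta$, so that $\sum a_j\le A-1$. If $g_r\le a_j<g_{r+1}$ with $r\ge1$, put $a_j^-=g_{r-1}$ and $a_j^+=g_{r+2}$. If $a_j<g_1$, put $a_j^-=0$ and $a_j^+=g_2$. Then
\[
\sum_j(a_j^+-a_j^-)\le7\rho(A-1)+4\rho\le\eta.
\]
The sets in (T1) are final segments of a common order, so $S_j^Y(a_j^-)\subseteq S_j^P(a_j)\subseteq S_j^Y(a_j^+)$. Hence $|P\cap B|$ lies between the numbers of points of $Y$ in two grid boxes whose volumes are within $\eta$ of $\lambda^d(B)$. It follows that $D_N(P,B)\le\delta_t+3\eta$.

A box of volume less than $\eta$ lies in one of volume $\eta$, so its local discrepancy is at most $\delta_t+4\eta$. Thus $D_N^*(P)\le\eps$.
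\end{proof}

\section{Proofs of Theorems~\ref{lower} and~\ref{reduction}}

A function on $\Z_q^n$ has \emph{degree} at most $r$ if it is a sum of functions of at most $r$ variables each. A \emph{pseudoexpectation} of degree $r$ is a linear functional $\tilde\E$ on these functions with $\tilde\E1=1$ and $\tilde\E f^2\ge0$ whenever $f$ has degree at most $r/2$. In particular, $\tilde\E$ preserves inequalities that involve at most $r/2$ variables. We use \cite[Theorem~1.1]{KMOW} in its form for general alphabets \cite[Remark~1.3]{KMOW}.

\begin{theorem}\label{kmow}
Fix $F\subseteq\Z_q^K$ and a $t$-wise uniform law $\mu$, where $2\le t<K$, and let $1<\alpha<(t+1)/2$. For a random instance with $n^{\alpha+o(1)}$ constraints there is w.h.p. a pseudoexpectation of degree $n^{1-2(\alpha-1)/(t-1)-o(1)}$ with $\tilde\E\,\val\ge\mu(F)-o(1)$.
\end{theorem}

We now turn assignments into boxes and lists of literals into points. For fixed $q$ and $K$, put $n=\lfloor d/q\rfloor$ and $w=1-e^{-K/(qn)}$. Identify the first $qn$ coordinates with the literals, so that the $q$ literals of each variable are consecutive. An assignment $x$ \emph{selects} the $n$ literals $(v,x_v)$. Let $y_j(x)=1-w$ if $x$ selects $j$, and $y_j(x)=1$ otherwise. Then $B_x=[0,y(x))$ has volume $e^{-K/q}$ for every $x$.

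Let $\Lambda_1,\dots,\Lambda_N$ be lists of literals. For a literal $j$, draw $Y_{i,j}$ uniformly from $[1-w,1)$ if $j\in\Lambda_i$, and from $[0,1-w)$ otherwise. The remaining coordinates are uniform in $[0,1)$, and all draws are independent. Let $\pi_j(i)$ be the rank of $Y_{i,j}$ in coordinate $j$, and put $X_{i,j}=(\pi_j(i)-u_{i,j})/N$ with fresh uniform $u_{i,j}$. (For Monte Carlo points take $X=Y$.) For a literal $j$ put
\[
S_j=\{i\mid X_{i,j}\ge1-w\},\qquad S_j'=\{i\mid j\in\Lambda_i\}.
\]

\begin{lemma}\label{embed}
If the lists are independent, with $\Poi(K)$ lengths and independent uniform entries, then $X$ is a Latin hypercube sample, and w.h.p. $\max_j|S_j\triangle S_j'|=o(N/n)$.
\end{lemma}

\begin{proof}
The events $j\in\Lambda_i$ are independent and have probability $w$. So $Y$ is a Monte Carlo sample, and the $\pi_j$ are independent and uniform. One of $S_j,S_j'$ contains the other, and $|S_j|$ is within $1$ of $Nw$. Since $|S_j'|$ is binomial with mean $Nw=\Theta(N/n)=d^{\alpha-1+o(1)}$, the Chernoff bound completes the proof.
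\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $\eta>0$ with $\eps+3\eta<\delta_t$. By Lemma~\ref{stable}(ii) there are $q$ and $K>t$ with $2\sqrt K/q\le\eta$, a $t$-wise uniform law $\mu$, and a sign $\sigma$ such that
\[
\sigma\big(\mu(\text{no entry is zero})-e^{-K/q}\big)\ge\eps+3\eta.
\]
Let $F$ be the set of words without a zero if $\sigma=1$, and its complement if $\sigma=-1$.

Take a random instance with $N$ constraints, and turn each constraint independently into a list as follows. A tuple of $K$ independent uniform literals repeats a variable with probability $O(1/n)$. With exactly this probability, replace the constraint by a random tuple conditioned on a repetition. Its entries are now independent and uniform. Then shorten the tuple, or extend it by fresh literals, to an independent $\Poi(K)$ length. Lemma~\ref{embed} yields a Latin hypercube sample $X$.

Let $S_j''$ be the set of indices of the original constraints that contain $j$. The expected number of entries removed from or added to one constraint is at most $\sqrt K+o(1)$. By symmetry among the literals, $\P(i\in S_j'\triangle S_j'')\le(\sqrt K+o(1))/(qn)$. These events are independent for different $i$. So the Chernoff bound and Lemma~\ref{embed} show that w.h.p.
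\begin{equation}\label{close}
|S_j\triangle S_j''|\le\eta N/n\qquad\text{for all literals }j.
\end{equation}
For all $i$ and $x$ we have
\begin{equation}\label{local}
\big|1[X_i\in B_x]-1[x\text{ selects no literal of constraint }i]\big|\le\sum_{j:\,i\in S_j\triangle S_j''}1[x\text{ selects }j].
\end{equation}
Sum over $i$, and use \eqref{close} and $\sum_j1[x\text{ selects }j]=n$. For either sign $\sigma$ this gives
\begin{equation}\label{transfer}
\sigma\Big(\frac{|X\cap B_x|}N-\lambda^d(B_x)\Big)\ge\val(x)-\mu(F)+\eps+2\eta.
\end{equation}

The assumption on $\alpha$ means that $1-2(\alpha-1)/(t-1)>\beta+2\gamma$ for some $\gamma>0$. So w.h.p. Theorem~\ref{kmow} provides a pseudoexpectation $\tilde\E$ of degree at least $d^{\beta+2\gamma}$. Each $X_i$ is uniform and $qnw\le K$, so w.h.p. every $i$ belongs to at most $\log^2d$ of the sets $S_j$. Then \eqref{local} involves at most $K+\log^2d$ variables. The derivation of \eqref{transfer} therefore remains valid under $\tilde\E$. Hence the left side of \eqref{transfer} has pseudoexpectation at least $\eps+2\eta-o(1)$.

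Suppose that $\eps-\sigma\,\disc$ has a sum-of-squares proof of degree at most $d^{\beta+\gamma}$. Substitute $y_j=y_j(x)$ and $z_{i,j}=1[X_{i,j}<y_j(x)]$, and let $e_{i,j}$ and $\omega_j$ be the corresponding products. Then \eqref{program} holds for every $x$, and $\sigma\,\disc$ becomes the left side of \eqref{transfer}.

Each $e_{i,j}$ depends on at most $\log^2d$ variables. Each of $y_j$, $z_{i,j}$ and $\omega_j$ depends on at most one; for $\omega_j$, note that the $q$ literals of a variable together contribute the constant factor $1-w$. Each inequality in \eqref{program} becomes a nonnegative function of one variable, and thus the square of such a function. So $\eps-\sigma\,\disc$ becomes a sum of squares of functions of degree $O(d^{\beta+\gamma}\log^2d)$. Its pseudoexpectation is then nonnegative, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reduction}]
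(i) Take $\eta$, $F$ and $\mu$ as in the last proof, and let $d=qn$. Given any instance, construct $X$ as above, check \eqref{close}, and run the certifier. If both succeed, \eqref{transfer} proves that $\val(x)\le\mu(F)-2\eta$ for all $x$. For a random instance this happens with probability at least $1/2-o(1)$, contrary to Hypothesis~\ref{hyp}.

(ii) Let $q=2$ and $K=k$. Turn each equation into a tuple of literals $(v_h,c_h)$, with the $c_h$ uniform subject to $\sum c_h\equiv b+k\pmod2$. Introduce repetitions with probability $O(1/n)$ as before. Then draw a $\Poi(k)$ length. If it equals $k$, use the tuple as the list. Otherwise use a fresh uniform list of that length. Construct $X$ from the lists.

Fix $\eta>0$ with $\eps+2\eta<\theta2^{-k}/(e\sqrt k)$. The test accepts if $\max_j|S_j\triangle S_j'|\le\eta N/n$ and the certifier accepts $X$. By Lemma~\ref{embed}, a random system is accepted with probability at least $p-o(1)$.

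Now fix a system and an assignment $x$ that satisfies at least a fraction $(1+\theta)/2$ of it. A tuple contains no selected literal with probability $2^{1-k}$ if $x$ satisfies its equation, and with probability $0$ otherwise. For a uniform tuple this probability would be $2^{-k}$. So the $i$th list contains no selected literal with probability
\[
e^{-k/2}\pm2^{-k}e^{-k}k^k/k!+O(1/n),
\]
with the plus sign for satisfied equations. The lists are independent, and $e^{-k}k^k/k!\ge1/(e\sqrt k)$. Hence w.h.p. the fraction of lists without a selected literal exceeds $\lambda^d(B_x)+\eps+\eta$. If the first check succeeds, this fraction is within $\eta$ of $|X\cap B_x|/N$, as in \eqref{local}. Then $D_N^*(X)>\eps$, and the certifier cannot accept.
\end{proof}

\end{document}
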